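\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pspace}{\textsc{Pspace}}
\newcommand{\Prov}{\mathrm{Prov}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Yes}{\mathrm{Yes}}
\newcommand{\leg}{\leq_{g}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Key}{\mathit{Key}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\Cr}{\mathit{Cr}}
\newcommand{\go}{\triangleright}
\newcommand{\apart}{\mathbin{\#}}
\newcommand{\cf}[1]{\langle #1\rangle}

\title[One scheme for each problem in PSPACE]{One implicational scheme for each problem in PSPACE,\\ up to quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

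\begin{document}

\begin{abstract}
By Schaefer's theorem, fixing finitely many shapes of clauses makes classical satisfiability either polynomial or NP-complete. We show that intuitionistic implicational logic behaves very differently. For a formula $\varphi$, consider the problem whether an atom is derivable from a given set of atomic instances of~$\varphi$. For every nontrivial $L$ in \pspace\ we construct an implicational $\varphi$ such that $L$ reduces to this problem in polynomial time, and the problem reduces back to $L$ in polynomial time with $O(\log^2 n)$ nondeterministic bits. Single formulas also give complete problems for all the classes $\Sigma^p_k$ and $\Pi^p_k$. If $\mathrm{P}\neq\pspace$, they give infinitely many polynomial-time degrees, and it is undecidable which formulas give a tractable problem.
\end{abstract}

\maketitle

\section{Introduction}

The difficulty of a class of SAT instances can be read off the shapes of their clauses. Schaefer~\cite{Schaefer} proved that every finite set of shapes defines a problem which is either in P or NP-complete, and he gave an effective test that tells the two cases apart.

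Schubert, Urzyczyn and Zdanowski~\cite{SUZ} have proposed that intuitionistic implicational logic (IIPC) should play for \pspace\ the role that SAT plays for NP. Provability in IIPC is \pspace-complete~\cite{Statman}, and they show that proof search is the computation of a simple alternating machine, a \emph{monotonic automaton}. By restricting the shapes of assumptions they also obtain fragments complete for P, NP and co-NP. This raises two questions. What else lies between SAT-solving and unrestricted proof construction? And can one tell, by looking at the assumptions used in an encoding, how hard the proof search will be?

We study these questions in Schaefer's setting. Fix a finite set $\Gamma$ of implicational formulas, called \emph{schemes}. An \emph{instance} of a scheme is obtained by substituting variables for variables. The problem $\Prov(\Gamma)$ asks whether a given variable is derivable from a given set of instances. For example, the schemes $p$ and $p\to q\to r$ yield propositional logic programming. Adding $(p\to q)\to r$ makes the problem \pspace-complete, because one can then introduce names for subformulas. If derivability is understood classically, Schaefer's theorem implies that $\Prov(\Gamma)$ is always in P or co-NP-complete.

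Our main result (Theorem~\ref{thm:main}) is that, intuitionistically, \emph{every} complexity within \pspace\ occurs, up to a small overhead. For each nontrivial $L\in\pspace$ there is a single scheme $\varphi$ such that $L$ reduces to $\Prov(\varphi)$ in polynomial time, and $\Prov(\varphi)$ reduces to $L$ in polynomial time after guessing $O(\log^2 n)$ bits. In particular, the two problems are equivalent under Turing reductions running in time $n^{O(\log n)}$. In this sense graph isomorphism, factoring and parity games each have a scheme of their own.

The construction also gives results with no overhead. Each of the classes $\Sigma^p_k$ and $\Pi^p_k$ has a complete problem of the form $\Prov(\varphi)$. If $\mathrm{P}\neq\pspace$, then these problems fall into infinitely many polynomial-time degrees, and tractability of a scheme is undecidable. So both parts of Schaefer's theorem fail. At the same time the proposal of~\cite{SUZ} is confirmed in a strong form: a problem in \pspace\ can be expressed in a fragment of IIPC which is hardly more difficult than the problem itself.

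The difficulty lies in the upper bound. A fragment contains the intended encodings of $L$, but also everything obtained from them by deleting assumptions, mixing several encodings and identifying variables. None of these inputs may be substantially harder than $L$. We deal with this in two steps. First we write a program that inspects its own input. It accepts at once if it finds a defect, and otherwise it can do nothing but test membership in $L$. The program needs fixed atoms for its states, which a scheme does not have. The second step removes them by means of a rigid graph encoded in Kripke models.

The closest earlier results concern constraint satisfaction. Feder and Vardi~\cite{FV} showed that several fragments of existential second-order logic represent all of NP up to polynomial-time equivalence, and the idea of letting a monotone program recognize malformed inputs goes back to them. Bodirsky and Grohe~\cite{BG} constructed, for every language $L$, an $\omega$-categorical template whose constraint problem lies between $L$ and $\text{co-NP}^L$. They also obtained co-NP-intermediate problems, and we use Ladner's method~\cite{Ladner} as they do. Further non-dichotomy results appear in~\cite{GJKMP,BBHS}, and Guzm\'an Pro and Rydval~\cite{GR} reach every level of the polynomial hierarchy. In those works the templates are designed for the purpose. Here the logic is fixed, and all we may choose is one propositional formula. For fragments defined by connectives, rather than by shapes of assumptions, see the survey~\cite{BCGM}.

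Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:automata} introduces monotonic automata that run on relational structures, and Section~\ref{sec:simul} uses them to simulate a given problem. Fixed atoms are eliminated in Section~\ref{sec:const}. The main theorems are in Section~\ref{sec:between}, where we also show that the guessed bits can be spared if fixed atoms and one long Horn clause are allowed. Section~\ref{sec:concl} lists two open questions.

\section{Preliminaries}\label{sec:prelim}

We refer to~\cite{SU} for the basics of intuitionistic logic.

\subsubsection*{Formulas and schemes}
Formulas are built from variables by means of $\to$, which associates to the right. The symbol $\vdash$ denotes intuitionistic derivability. For a finite set $\Theta=\{\theta_1,\dots,\theta_n\}$ we write $\Theta\to\psi$ for $\theta_1\to\dots\to\theta_n\to\psi$. Every formula has the form $\theta_1\to\dots\to\theta_n\to p$, with \emph{arguments} $\theta_i$ and \emph{target}~$p$. A variable has \emph{order} zero, and the order of any other formula exceeds the largest order of its arguments by one.

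An \emph{instance} of a formula results from a substitution of variables for variables, not necessarily injective. For a finite set $\Gamma$ of formulas, $\Prov(\Gamma)$ is the problem:
\begin{center}
\emph{Given a finite set $\Delta$ of instances of members of $\Gamma$ and a variable $q$, does $\Delta\vdash q$ hold?}
\end{center}
We write $\Prov(\varphi)$ for $\Prov(\{\varphi\})$. All these problems are in \pspace~\cite{Statman}.

\subsubsection*{Kripke semantics}
We use completeness with respect to finite Kripke models. Their elements are called \emph{worlds}. A world $w'$ is \emph{above} $w$ if $w'\geq w$, and $w$ \emph{refutes} a formula if it does not force it. A world is \emph{critical for $p$}, or \emph{$p$-critical}, if it refutes $p$ while all worlds strictly above it force $p$. Such worlds are a standard tool for disjunction-free logic, see e.g.~\cite{BCGJ}. We abbreviate
$$p\apart q\;=\;(p\to q)\to(q\to p)\to p.$$

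\begin{lemma}\label{lem:critical}
In a finite model:
\begin{enumerate}
\item a formula with target $p$ is refuted at $w$ if and only if some $p$-critical world above $w$ forces all its arguments;
\item $p\apart q$ is refuted at $w$ if and only if some world above $w$ is critical for both $p$ and $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take a world that forces the arguments and refutes $p$, and pass to a maximal world above it that refutes $p$. The converse is immediate. For (2), note that a $p$-critical world forces both $p\to q$ and $q\to p$ exactly when it is $q$-critical.
\end{proof}

\subsubsection*{Reductions}
A problem is \emph{nontrivial} if it has both positive and negative inputs. We write $A\leq B$ for polynomial-time many-one reducibility. We write $A\leg B$ if there are a polynomial-time function $F$ and a constant $c$ such that
$$x\in A\quad\text{iff}\quad F(x,y)\in B\text{ for some binary word $y$ with }|y|\leq c\log^2(|x|+2).$$
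The relation $\leg$ is transitive and contains $\leq$. If $A\leg B$, then $A$ is decidable in time $n^{O(\log n)}$ with an oracle for~$B$.

\section{Automata for structures}\label{sec:automata}

A \emph{structure} $\B$ over a finite relational signature is a finite set of \emph{facts} $R(e_1,\dots,e_k)$, with $k\geq1$. Its \emph{elements} are the objects occurring in the facts. We treat them as propositional variables.

Until Section~\ref{sec:const} we work with a more liberal notion than a scheme. A \emph{system} $\Sy$ consists of a finite set $C$ of variables called \emph{constants}, a goal $g\in C$, and, for each relation symbol $R$, a finite set $\Sy_R(\vec x)$ of formulas built from constants and the variables $\vec x$. After renaming the elements of $\B$ apart from $C$, we put
$$\Sy(\B)=\bigcup\{\Sy_R(\vec e)\mid R(\vec e)\in\B\}.$$
The system \emph{accepts} $\B$ if $\Sy(\B)\vdash g$. The set of accepted structures is written $\Acc(\Sy)$.

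\subsubsection*{Programs}
We obtain systems from a uniform version of the monotonic automata of~\cite{SUZ}, keeping their distinction between data and control. It can also be seen as a guarded fragment of hypothetical Datalog~\cite{Bonner}.

A \emph{program} declares each argument position of each relation symbol to be a \emph{data} position or a \emph{control} position. It has finitely many \emph{named states}, one of them initial, finitely many \emph{marks}, and finitely many rules
$$R(\vec x):\qquad s\ \Leftarrow\ M_0,\ (M_1\go s_1),\ \dots,\ (M_l\go s_l)\qquad(l\geq0).$$
Here $\vec x$ are distinct variables. Each $M_i$ is a finite set of expressions $P(x)$, where $P$ is a mark and $x$ is at a data position of $R(\vec x)$. The \emph{head} $s$ and the $s_i$ are named states or variables at control positions of $R(\vec x)$. A program with no control positions is \emph{static}.

On a structure $\B$, each rule is instantiated with all facts $R(\vec e)\in\B$. \emph{Data elements} and \emph{control elements} are those occurring at positions of the respective kind, and $\B$ is \emph{sorted} if no element is both. The \emph{states} are the named states and the control elements. The \emph{registers} are the expressions $P(e)$ with $e$ a data element. A configuration $\cf{s,S}$ consists of a state and a set of registers. Acceptance is defined inductively: $\cf{s,S}$ is \emph{accepting} if some instantiated rule with head $s$ has $M_0\subseteq S$ and all $\cf{s_i,S\cup M_i}$ are accepting. An accepting configuration remains so when $S$ grows. The program accepts $\B$ if the initial state with $S=\varnothing$ is accepting.

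\begin{lemma}\label{lem:compile}
Let $\Pi_1$ be a static program that accepts all structures not sorted for a program $\Pi_2$. There is a system, with formulas of order at most three, that accepts exactly the structures accepted by $\Pi_1$ or by $\Pi_2$.
\end{lemma}
\begin{proof}
Assume that the programs have disjoint named states and marks, and let $q_j$ be the initial state of $\Pi_j$. The constants are the named states, $g$, $r_1$, $r_2$, and a constant $a_P$ for each mark $P$. Read $P(x)$ as the formula $a_P\to x$. For each rule of $\Pi_j$ as displayed above, put into $\Sy_R$ the formula
$$r_j\to M_0\to(M_1\to s_1)\to\dots\to(M_l\to s_l)\to s.$$
Also put the two formulas $(r_j\to q_j)\to g$ into every $\Sy_R$.

By induction, $\Sy(\B),r_j,S\vdash s$ for every accepting configuration $\cf{s,S}$ of $\Pi_j$. An accepted structure is nonempty, so acceptance by either program gives $\Sy(\B)\vdash g$.

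Suppose that neither program accepts. Then $\B$ is sorted for both. For $j=1,2$ define a model $\M_j$. Its worlds are the sets $S$ of registers of $\Pi_j$, ordered by inclusion, and a maximal world $m_\rho$ for each register $\rho$, placed above those $S$ with $\rho\notin S$. The world $S$ forces $g$, $r_j$, the states $s$ of $\Pi_j$ such that $\cf{s,S}$ is accepting, and no other variables. The world $m_{P(e)}$ forces all variables except $e$, $r_{3-j}$, and the $a_{P'}$ with $P'\neq P$.

For a register $P(e)$ of $\Pi_j$, the world $S$ forces $a_P\to e$ exactly when $P(e)\in S$. Hence, if $S$ forces the arguments of the formula for a rule of $\Pi_j$, then $M_0\subseteq S$ and all $\cf{s_i,S\cup M_i}$ are accepting, so $S$ forces the target. The worlds $m_\rho$ force the target too, as it is not a data element. The formulas for rules of the other program hold because $r_{3-j}$ is refuted throughout $\M_j$.

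Put below the disjoint union of $\M_1$ and $\M_2$ a root forcing no variables. It forces the formulas for all rules. It refutes $r_j\to q_j$ because of the world $\varnothing$ of $\M_j$, so it forces $(r_j\to q_j)\to g$. Thus it forces $\Sy(\B)$ and refutes~$g$.
\end{proof}

\subsubsection*{Positive tests}
\emph{Positive formulas} are first-order expressions evaluated in a structure together with a set of registers. Their variables range over data elements. The atoms are $x=y$, $P(x)$ for marks $P$, and $R(\vec x)$ for symbols $R$ without control positions. Positive formulas are closed under $\wedge$, $\vee$, $\exists$, and under the construct
$$\rel{Path}_R\bigl(\alpha(x),\ \psi(x,y),\ \omega(x)\bigr),$$
which binds $x$ and $y$. Here $R$ is a symbol with two designated data positions, so that its facts can be read as directed edges. The formula says that there is a path $e_0,\dots,e_l$ along such edges, with $l\geq0$ and repetitions allowed, such that $\alpha(e_0)$, $\omega(e_l)$, and $\psi(e_i,e_{i+1})$ for all $i<l$. The three subformulas may have further free variables.

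Programs can evaluate these formulas by using marks as pebbles, much as in~\cite{RK}.

\begin{lemma}\label{lem:tests}
Let $\psi(x_1,\dots,x_k)$ be a positive formula and let $X_1,\dots,X_k$ be distinct marks not occurring in it. One can add to a program new marks, new named states including a state $[\psi]$, and rules with new states as heads, with the following effect. Suppose that $S$ has exactly one register $X_i(e_i)$ with mark $X_i$, for each $i$, and no register with a new mark. Then $\cf{[\psi],S}$ is accepting if and only if $\psi(e_1,\dots,e_k)$ is true.
\end{lemma}
\begin{proof}
Induction on $\psi$, with a separate mark for every bound variable. The marks of $x,y$ are written $X,Y$. A rule prefixed by $*(e)$ stands for one rule for each data position of each relation symbol, with $e$ at that position. The rules are:
$$\begin{array}{rl}
R(\vec e):& [R(x_1,\dots,x_k)]\Leftarrow X_1(e_1),\dots,X_k(e_k);\\
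*(e):& [x=y]\Leftarrow X(e),Y(e);\\
*(e):& [P(x)]\Leftarrow X(e),P(e);\\
*(e):& [\psi_1\wedge\psi_2]\Leftarrow(\varnothing\go[\psi_1]),\ (\varnothing\go[\psi_2]);\\
*(e):& [\psi_1\vee\psi_2]\Leftarrow(\varnothing\go[\psi_i]),\quad\text{for }i=1,2;\\
*(e):& [\exists x\,\psi]\Leftarrow(X(e)\go[\psi]).
\end{array}$$
Their correctness is immediate. For $\pi=\rel{Path}_R(\alpha,\psi,\omega)$ take a new mark $Z$, a new state $v$, and the rules below, where $e,e'$ are at the designated positions:
$$\begin{array}{rl}
*(e):& [\pi]\Leftarrow(X(e)\go[\alpha]),\ (Z(e)\go v);\\
R(\dots e\dots e'\dots):& v\Leftarrow Z(e),\ (X(e),Y(e')\go[\psi]),\ (Z(e')\go v);\\
*(e):& v\Leftarrow Z(e),\ (X(e)\go[\omega]).
\end{array}$$
The marks $X,Y$ are set only in side branches, and the induction hypothesis applies there. An element can receive the mark $Z$ only if it is reachable along $\psi$-edges from an element satisfying $\alpha$. So acceptance yields a path as required. Conversely, the program can follow any such path.
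\end{proof}

From now on a positive formula $\psi(x_1,\dots,x_k)$ may occur on the right side of a rule. It abbreviates the side branch $(X_1(x_1),\dots,X_k(x_k)\go[\psi])$ with fresh marks $X_i$.

\section{Simulating one problem and nothing else}\label{sec:simul}

\subsubsection*{Games}
We first put \pspace\ problems in a convenient form. Fix a finite alphabet $\Lambda$. A game on a word $u\in\{0,1\}^m$, where $m=2^t$ and $t\geq1$, has rounds $0,\dots,m-1$. In round $i$ Eve chooses $b_i\in\Lambda$ and then Adam chooses $a_i\in\{0,1\}$. A play determines a first-order structure on $\{0,\dots,m-1\}$, with the relation $x+y=z$ and the sets
$$U=\{i\mid u_i=1\},\qquad E_b=\{i\mid b_i=b\},\qquad A_a=\{i\mid a_i=a\}.$$
Eve wins if this structure satisfies a fixed first-order sentence $\theta$, in which negation is applied only to atoms $x=y$ and $x+y=z$. A set $W$ is \emph{playable} if, for some $\Lambda$ and $\theta$, it is the set of words on which Eve has a winning strategy.

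For $T\subseteq\mathbb N$, let $W_T$ consist of the words in $W$ of length $2^t$ with $t\in T$. Call $T$ \emph{easy} if the question $t\in T$ is decidable in time polynomial in~$t$.

We need a theorem of Lynch~\cite{Lynch}, see also~\cite{GO}: \emph{every language accepted by a multitape Turing machine in linear time is definable by an existential monadic second-order sentence over the positions of a word, with the letter predicates and addition.} The sentence is obtained effectively from the machine and its time bound.

\begin{lemma}\label{lem:game}
For every nontrivial $L\in\pspace$ there is a set $W$ of words of lengths $2^t$, $t\geq1$, such that:
\begin{enumerate}
\item if $T$ is easy, then $W_T$ is playable and $W_T\leq L$;
\item if $T$ is cofinite, then $L\leq W_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{code} of a binary word is obtained by replacing $0$ with $10$ and $1$ with $01$. Let $K$ consist of the words of lengths $2^j$, $j\geq1$, which either contain $11$ as one of their consecutive two-letter blocks, or are codes of words $w10^i$ with $w\in L$. Then $K\leq L$, and $K$ is \emph{monotone}: changing zeros to ones preserves membership.

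As $K$ is in alternating polynomial time~\cite{CKS}, there are a polynomial $p$ and a polynomial-time predicate $Q$ such that, for $|v|=n$,
$$v\in K\quad\text{iff}\quad\exists y_0\forall a_0\dots\exists y_{p(n)-1}\forall a_{p(n)-1}\ Q(v,y,a),$$
with quantifiers over bits. We may assume that $Q$ is monotone in $v$. Indeed, the existential player can use $n$ additional initial rounds to spell a word $v'$ bitwise below $v$, and then play for~$v'$.

Choose an integer $c\geq1$ so large that, for $m=2^t$ and $n=2^{\lfloor t/c\rfloor}$, the predicate $Q$ is evaluated in time $O(m)$, and $p(n)\leq m/2$ for almost all $t$. Let $W$ consist of the words of length $m\geq2$ whose prefix of length $n$ is in $K$. Clearly $W_T\leq L$ for easy $T$. For (2), send $w$ to the code of $w10^i$ of length $2^j$, where $j$ is the least possible with $cj\in T$, and pad it with zeros to length $2^{cj}$.

It remains to show that $W_T$ is playable for easy $T$. Let $J$ be the language of triples $(u,y,a)$ of words of a common length $m=2^t$, written on three tracks, such that $t\in T$, $p(n)\leq m/2$, and $Q$ holds for the prefixes of lengths $n,p(n),p(n)$. It is decidable in linear time, so it is defined by a sentence $\exists Y_1\dots\exists Y_k\,\theta_0$ with $\theta_0$ first-order.

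Eve's letter in round $i$ consists of a bit $y_i$ and $2(k+1)$ further bits. For $i\geq m/2$ these further bits declare which of the sets $Y_0,\dots,Y_k$ contain $i$, and which contain $i-m/2$. Let $y',a'$ be the words $y,a$ with their second halves replaced by zeros. The sentence $\theta$ says that $Y_0\subseteq U$, and that $\theta_0$ holds for the triple $(Y_0,y',a')$ and the sets $Y_1,\dots,Y_k$. This is first-order, since $m/2$ is definable. The predicate $U$ occurs only positively, and negated atoms $A_a$, $E_b$ can be replaced by disjunctions of other such atoms.

Assume $p(n)\leq m/2$. If $u\in W_T$, Eve follows her strategy for $Q$ in the first half of the game. After that $y'$ and $a'$ are fixed, and she declares $Y_0=U$ together with suitable witnesses $Y_1,\dots,Y_k$. Conversely, in every play won by Eve we have $(Y_0,y',a')\in J$, and hence $(u,y',a')\in J$ by monotonicity. So a winning strategy shows that $u\in W_T$. The finitely many remaining lengths can be treated in $\theta$ by listing the words. By monotonicity this needs no negated~$U$.
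\end{proof}

\subsubsection*{Defects}
We now fix the signature. It has unary symbols $\rel{First}$, $\rel{Last}$, $\rel{One}$, binary symbols $\rel{Next}$, $\rel{Less}$, $\rel{Bit}_0$, $\rel{Bit}_1$, and the symbols
$$\rel{Pick}(s,h,s'),\qquad\rel{Step}(s,x,s',x').$$
In our main program the positions of $s$ and $s'$ are control positions, and all others are data positions. The program will use $\rel{Pick}$ to choose a small set of elements that serve as places of binary digits. These give addresses to other elements, and the game is then played on the addresses by means of $\rel{Step}$.

We say that the fact $\rel{Step}(s,x,s',x')$ \emph{attaches} $x$ to $s$, and $x'$ to $s'$. A \emph{selection} is a sequence $h_1,\dots,h_l$, with $l\geq1$, for which there are facts
$$\rel{Pick}(s_0,h_1,s_1),\ \rel{Pick}(s_1,h_2,s_2),\ \dots,\ \rel{Pick}(s_{l-1},h_l,s_l).$$
We write $h\leadsto h'$ if some selection of length at least two begins with $h$ and ends with $h'$. A structure is \emph{defective} if one of the following holds.
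\begin{itemize}
\item[(D1)] An element occurs at positions of two of these three kinds: data positions, control positions of $\rel{Pick}$, control positions of $\rel{Step}$.
\item[(D2)] The relation $\rel{Less}$ has a directed cycle, possibly a loop.
\item[(D3)] There are facts $\rel{Bit}_0(x,h)$ and $\rel{Bit}_1(y,h)$ such that either $x=y$, or $x$ and $y$ are attached to the same element.
\item[(D4)] We have $h\leadsto h'$ with $\rel{First}(h')$ or $\rel{Last}(h)$, or we have $h\leadsto h''\leadsto h'$ with $\rel{Next}(h,h')$.
\end{itemize}
These conditions are decidable in polynomial time. When all positions are regarded as data, they are expressed by a positive sentence. By Lemma~\ref{lem:tests}, some static program $\Pi_1$ accepts exactly the defective structures.

\subsubsection*{Addresses}
Let $\B$ be non-defective and let $D$ be a nonempty set of data elements. Call $D$ \emph{ordered} if any two distinct members are related by $\rel{Less}$ in one direction. By (D2), $\rel{Less}$ is then a linear order on $D$, say $d_0,\dots,d_{t-1}$. An element $x$ has the \emph{address} $\sum_j c_j2^j$ if $\rel{Bit}_{c_j}(x,d_j)$ holds for all $j<t$. By (D3) an element has at most one address, although many elements may share it. Put $m=2^t$. We say that $D$ is \emph{complete} if it is ordered and:
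\begin{itemize}
\item[(C1)] some $\rel{Next}$-path consists of elements with addresses $0,1,\dots,m-1$, in this order;
\item[(C2)] there are facts $\rel{Step}(s_i,x_i,s_{i+1},x_i')$ for $i<m$, where $x_i$ has address $i$, and $x_i'$ has address $i+1$ unless $i=m-1$.
\end{itemize}
The word $u(D)\in\{0,1\}^m$ has $1$ at position $i$ if some element with address $i$ satisfies $\rel{One}$.

By (C1), a complete set in a structure with $N$ elements has at most $\log_2N$ members. Given $D$, one can check this bound, then check completeness by graph search, and compute $u(D)$, all in polynomial time.

Suppose for the moment that we have a positive formula $\rel{Mem}(h)$ defining $D$, and a way to form positive formulas $\rel{All}\,h\,\psi$ meaning that $\psi$ holds for all $h\in D$. Their meaning should not change when the marks $A_a$, $E_b$ below are set. Define
\begin{align*}
\rel{Ord}&=\rel{All}\,h\,\rel{All}\,h'\,\bigl(h=h'\vee\rel{Less}(h,h')\vee\rel{Less}(h',h)\bigr),\\
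\rel{Addr}(x)&=\rel{All}\,h\,\bigl(\rel{Bit}_0(x,h)\vee\rel{Bit}_1(x,h)\bigr).
\end{align*}

Let $D$ be ordered. Then any property of the digits of several addresses which is first-order over $(D,\rel{Less})$ is expressed by a positive formula. One pushes negations to the atoms and replaces $\neg\rel{Bit}_c$ with $\rel{Bit}_{1-c}$. Negated order and equality atoms have positive equivalents in a linear order, and quantifiers are expressed by $\rel{Mem}$ and $\rel{All}$. We obtain formulas $\rel{Zero}(x)$, $\rel{Max}(x)$, $\rel{Succ}(x,y)$ and $\rel{Eq}(x,y)$. They say that their arguments have addresses, and that these are, respectively, $0$, $m-1$, consecutive, and equal. In the same way we express inequality of addresses, the relation $x+y=z$, and its negation. For addition, recall that a place receives a carry exactly when some lower place has two ones and every place in between has at least one.

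To quantify over all addresses, put
$$\rel{Every}\,x\,\psi(x)=\rel{Path}_{\rel{Next}}\bigl(\rel{Zero}(x)\wedge\psi(x),\ \rel{Succ}(x,y)\wedge\psi(y),\ \rel{Max}(x)\bigr).$$
The sentence $\rel{Count}=\rel{Every}\,x\,(x=x)$ expresses (C1). If (C1) holds and the truth of $\psi(x)$ depends only on the address of $x$, then $\rel{Every}\,x\,\psi(x)$ says that $\psi$ holds at all addresses.

Let $W$ be playable by means of $\Lambda$ and $\theta$. Take marks $A_0$, $A_1$, and $E_b$ for $b\in\Lambda$. We translate $\theta$ into a positive sentence $\rel{Win}$. Arithmetical literals are translated as above, $\exists$ is relativized to $\rel{Addr}$, and $\forall$ becomes $\rel{Every}$. The atom $U(x)$ becomes $\exists y\,(\rel{Eq}(x,y)\wedge\rel{One}(y))$, and the atoms $A_a(x)$, $E_b(x)$ are treated likewise, with the marks in place of $\rel{One}$. Suppose that $D$ is ordered, (C1) holds, and the moves of each round $i$ of a play are marked on one element with address $i$. By induction on subformulas, $\rel{Win}$ is then true exactly when Eve has won the play.

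The game is played by the following rules, all prefixed by $\rel{Step}(s,x,s',x')$, where $b$ ranges over $\Lambda$:
\begin{align*}
\mathit{main}&\Leftarrow\rel{Ord},\ \rel{Count},\ \rel{Zero}(x),\ (\varnothing\go s);\tag{R1}\\
s&\Leftarrow\rel{Succ}(x,x'),\ (E_b(x),A_0(x)\go s'),\ (E_b(x),A_1(x)\go s');\tag{R2}\\
s&\Leftarrow\rel{Max}(x),\ (E_b(x),A_0(x)\go[\rel{Win}]),\ (E_b(x),A_1(x)\go[\rel{Win}]).\tag{R3}
\end{align*}
No other rule will have as its head the state $\mathit{main}$ or a control position of $\rel{Step}$.

\begin{lemma}\label{lem:play}
Let $\B$ be non-defective, let $D$, $\rel{Mem}$ and $\rel{All}$ be as above, and let $S$ contain no marks $A_a$, $E_b$ and no auxiliary marks of tests. Then $\cf{\mathit{main},S}$ is accepting if and only if $D$ is complete and $u(D)\in W$.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Use the facts given by (C2), and choose the letters $b$ according to Eve's winning strategy.

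$(\Rightarrow)$ By (R1), the set $D$ is ordered and satisfies (C1). Let $S'$ extend $S$ by the marks of rounds $0,\dots,i-1$ of a play, placed on elements with addresses $0,\dots,i-1$. Suppose that $\cf{s,S'}$ is accepting and that an element with address $i$ is attached to $s$. We prove, by downward induction on $i$, that Eve wins from this position of the game on $u(D)$, and that there are facts as in (C2) for the indices $i,\dots,m-1$, with $s_i=s$.

By (D1), the rule applied at $s$ is (R2) or (R3), for some letter $b$ and some fact $\rel{Step}(s,x,s',x')$. Its test ensures that $x$ has an address, and by (D3) this address is $i$. Let Eve play $b$. In case (R3) we have $i=m-1$, and $\rel{Win}$ holds after both answers of Adam. In case (R2) the element $x'$ has address $i+1$ and is attached to $s'$, so the induction hypothesis applies after both answers.

Rule (R1) provides such a configuration for $i=0$.
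\end{proof}

\subsubsection*{Selecting the digits}
Call $D$ \emph{selectable} if it is the set of entries of a selection, and some $\rel{Next}$-path inside $D$ leads from an element satisfying $\rel{First}$ to one satisfying $\rel{Last}$. Let $\Yes(W)$ be the set of structures which are defective or have a selectable complete set $D$ with $u(D)\in W$.

\begin{proposition}\label{prop:system}
For every playable $W$ there is a system $\Sy$, with formulas of order at most three, such that $\Acc(\Sy)=\Yes(W)$.
\end{proposition}
\begin{proof}
Take a mark $H$, and put $\rel{Mem}(h)=H(h)$ and
$$\rel{All}\,h\,\psi(h)=\rel{Path}_{\rel{Next}}\bigl(\rel{First}(x)\wedge H(x)\wedge\psi(x),\ H(y)\wedge\psi(y),\ \rel{Last}(x)\bigr).$$
The program $\Pi_2$ has the initial state $\mathit{init}$, the rules (R1)--(R3), and three rules prefixed by $\rel{Pick}(s,h,s')$:
$$\mathit{init}\Leftarrow(H(h)\go s');\qquad s\Leftarrow(H(h)\go s');\qquad s'\Leftarrow\rel{All}\,x\,(x=x),\ (\varnothing\go\mathit{main}).$$

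Let $\B$ be non-defective. By (D1), the program accepts if and only if $\cf{\mathit{main},\{H(h)\mid h\in D\}}$ is accepting for some selectable $D$. Let $h_1,\dots,h_l$ be a selection for such a set $D$, and consider any $\rel{Next}$-path inside $D$ from $\rel{First}$ to $\rel{Last}$. Assign to each of its entries an index $i$ such that this entry is $h_i$. By (D4), the first index is $1$, the last is $l$, and no step increases the index by more than one. So the path visits all of $D$.

It follows that $\rel{All}$ is the universal quantifier over $D$, and Lemma~\ref{lem:play} applies. It remains to combine $\Pi_1$ and $\Pi_2$ by Lemma~\ref{lem:compile}.
\end{proof}

\begin{lemma}\label{lem:yes}
Let $W$ be a set of words of lengths $2^t$, $t\geq1$. Then $W\leq\Yes(W)$. If $W$ is nonempty, then $\Yes(W)\leg W$. If $W$ is finite, then $\Yes(W)\in\mathrm P$.
\end{lemma}
\begin{proof}
For $u$ of length $m=2^t$, let $\B_u$ have distinct elements $d_0,\dots,d_{t-1}$, $x_0,\dots,x_{m-1}$, $p_0,\dots,p_t$, $s_0,\dots,s_m$, and the following facts:
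\begin{itemize}
\item $\rel{First}(d_0)$, $\rel{Last}(d_{t-1})$, $\rel{Next}(d_j,d_{j+1})$, $\rel{Pick}(p_j,d_j,p_{j+1})$, and $\rel{Less}(d_j,d_k)$ for $j<k$;
\item $\rel{Next}(x_i,x_{i+1})$ for $i<m-1$, and $\rel{Bit}_c(x_i,d_j)$ when digit $j$ of $i$ is $c$;
\item $\rel{One}(x_i)$ when $u_i=1$;
\item $\rel{Step}(s_i,x_i,s_{i+1},x_{\min(i+1,m-1)})$ for $i<m$.
\end{itemize}
This structure is not defective. Its only selectable set is $\{d_0,\dots,d_{t-1}\}$, which is complete and has the word $u$. Thus $u\in W$ if and only if $\B_u\in\Yes(W)$. Words of other lengths are sent to the empty structure.

Conversely, given a structure with $N$ elements, first look for defects. If there are none, guess a set $D$ of at most $\log_2N$ elements, which takes $O(\log^2N)$ bits. Whether $D$ is the set of entries of a selection is a reachability question on pairs of a control element and a subset of $D$, and there are at most $N^2$ such pairs. So we can check in polynomial time that $D$ is selectable and complete, and output $u(D)$. A defect yields a fixed member of $W$, and a failed check yields the empty word. If $W$ is finite, only sets $D$ of bounded size matter, and all of them can be tried.
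\end{proof}

\section{Doing without constants}\label{sec:const}

In a scheme, the constants of a system become ordinary variables. Different instances may give them different values, and a variable may act as a constant in one instance and as an element in another. We shall make instances cooperate only when they agree on all the constants.

\subsubsection*{The schemes}
Fix a system $\Sy$ with constants $C$ and goal $g$. Take new variables $o_1,o_2,o_3$ and a finite undirected graph $G$ on a set of variables $V\supseteq C\cup\{o_1,o_2,o_3\}$. The remaining vertices are called \emph{spare}. We require that:
\begin{itemize}
\item $G$ has no loops, no isolated vertices, and no automorphism other than the identity;
\item every edge has a spare end;
\item for every $u\in V$ there is a spare vertex $u^*\neq u$ not adjacent to $u$.
\end{itemize}
For example, join three sufficiently long paths of different lengths at a common end, and place the non-spare variables at pairwise non-adjacent vertices.

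Let $\alpha^\circ$ result from $\alpha$ by replacing every variable $p$ with
$$p^\circ=(o_1\to p)\to(o_2\to p)\to(o_3\to p)\to p.$$
This relativizes $\alpha$ to a part of a model, in the spirit of the subframe technique~\cite{CZ}. Take two more variables $f$ and $q$, and put
$$\Key=\{u\apart v\mid u,v\text{ adjacent in }G\}\ \cup\ \{(f\to u\to v)\to f\mid u,v\in V,\ u\neq v\}.$$
For each relation symbol $R$, let $\Theta_R(\vec x)$ consist of:
\begin{itemize}
\item[(i)] the formulas $\alpha^\circ$ for $\alpha\in\Sy_R(\vec x)$, and the formula $g^\circ\to f$;
\item[(ii)] $(f\to(u\apart u^*))\to f$, for $u\in V$;
\item[(iii)] $(u\to u^*)\to(u^*\to u)\to(u\apart x)\to u$, for $u\in V$ and $x$ in $\vec x$.
\end{itemize}
The set $\Gamma$ consists of the schemes $\varphi_R$ and $\chi$, where
\begin{gather*}
\varphi_R=\Key\to(\Theta_R(\vec x)\to f)\to f,\qquad\chi=(\chi_1\to\chi_2\to q)\to q,\\
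\chi_1=(q\to\Key\to f)\to q,\qquad\chi_2=(q\to V\to f)\to q.
\end{gather*}

A $p$-critical world forces $\Theta\to p$ exactly when it refutes some member of $\Theta$. Together with Lemma~\ref{lem:critical} this gives the following readings in finite models. They hold for all instances as well.
\begin{itemize}
\item[(M1)] $\varphi_R$ is forced everywhere iff every $f$-critical world that forces $\Key$ forces $\Theta_R(\vec x)$.
\item[(M2)] $\chi$ is forced everywhere iff above every $q$-critical world there are a world forcing $\Key$ and a world forcing $V$, each of which forces $q$ and refutes $f$.
\item[(M3)] Formula (iii) is forced at $w$ iff every world above $w$ that is critical for $u$ and $u^*$ is critical for~$x$.
\item[(M4)] $p^\circ$ is refuted at $w$ iff some $p$-critical world above $w$ refutes all of $o_1,o_2,o_3$.
\end{itemize}

\subsubsection*{Keys}
Let $(\Delta,q_0)$ be an input of $\Prov(\Gamma)$. For each member of $\Delta$ fix a scheme and a substitution producing it. A \emph{key} $\kappa$ is the restriction of such a substitution to $V\cup\{f\}$. Thus the members of $\Delta$ can be written as $\varphi_R(\kappa,\vec e)$ and $\chi(\kappa,p)$.

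Let $\B_\kappa$ be the structure of all facts $R(\vec e)$ with $\varphi_R(\kappa,\vec e)\in\Delta$. Let $Y_\kappa$ be its set of elements, and let $X_\kappa$ be the union of $Y_\kappa$ and the range of $\kappa$. We say that $p$ \emph{calls} $\kappa$ if $\chi(\kappa,p)\in\Delta$. Let $\prec$ be the least transitive relation such that $y\prec p$ whenever $p$ calls $\kappa$ and $y\in X_\kappa$, and let $\preceq$ be its reflexive closure. A variable $y$ is \emph{relevant} if $y\preceq q_0$, and a key is relevant if a relevant variable calls it. A key $\kappa$ is \emph{proper} if:
\begin{itemize}
\item it is injective, and its range is disjoint from $Y_\kappa$;
\item for $y,y'\in X_\kappa$, the relation $y\prec y'$ implies $y\in Y_\kappa$ and $y'=\kappa(f)$.
\end{itemize}
When a single key $\kappa$ is discussed, we write $f,u,V,\dots$ for $\kappa(f),\kappa(u),\kappa(V),\dots$

\begin{lemma}\label{lem:necessary}
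If $\Delta\nvdash q_0$, then every relevant key $\kappa$ is proper and $\B_\kappa\notin\Acc(\Sy)$.
\end{lemma}
\begin{proof}
Take a finite model in which $\Delta$ is forced everywhere and $q_0$ is refuted somewhere. Suppose that $p$ calls $\kappa$ and that $w$ refutes $p$. By (M2) there is an $f$-critical world $w'$ above $w$ that forces $p$ and $\Key$. By (M1) it forces $\Theta_R(\vec e)$ for all facts $R(\vec e)\in\B_\kappa$. We obtain the following.
\begin{itemize}
\item[(a)] For distinct vertices $u,v$, some world above $w'$ forces $f$ and $u$ and refutes $v$. This follows from $\Key$.
\item[(b)] If $Y_\kappa\neq\varnothing$, then for each vertex $u$ some world above $w'$ forces $f$ and is critical for $u$ and for all members of $Y_\kappa$. This follows from (ii) and (iii).
\item[(c)] Some world forces $V$ and refutes $f$. This follows from (M2).
\end{itemize}
In particular, $w'$ refutes all of $X_\kappa$. By induction on the definition of $\prec$, if $y\prec y'$, then above every world refuting $y'$ there is a world that forces $y'$ and refutes $y$. Consequently:
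\begin{itemize}
\item[$(*)$] If $y\prec y'$, then no world forces $y$ and refutes $y'$, and no world is critical for both.
\end{itemize}
Moreover, every relevant variable is refuted somewhere. So a world $w'$ as above exists for every relevant key $\kappa$.

Such a key is injective by (a), and $f\notin Y_\kappa$ by (b). If some $v\in V$ belonged to $Y_\kappa$, then (b) for a neighbour $u$ of $v$ would contradict $u\apart v$ at $w'$.

Now let $y\prec y'$ with $y,y'\in X_\kappa$, and apply $(*)$. We have $y\neq y'$, since $y$ has a critical world. The case $y=f$ is excluded by (a) and (b), the case $y,y'\in V$ by (a), and the case $y\in V$, $y'=f$ by (c). If one of the two variables is in $Y_\kappa$ and the other is in $V\cup Y_\kappa$, then (b) gives a world critical for both. Only $y\in Y_\kappa$, $y'=f$ remains, so $\kappa$ is proper.

The empty structure is never accepted. If $\B_\kappa$ is nonempty, then $w'$ forces $\alpha^\circ$ for all $\alpha\in\Sy(\B_\kappa)$. It refutes $g^\circ$, since it forces $g^\circ\to f$. As derivability is closed under substitution, $\Sy(\B_\kappa)\nvdash g$.
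\end{proof}

\begin{lemma}\label{lem:sufficient}
If every relevant key $\kappa$ is proper and $\B_\kappa\notin\Acc(\Sy)$, then $\Delta\nvdash q_0$.
\end{lemma}
\begin{proof}
We combine countermodels for the relevant keys, and add small worlds which spoil $\Key$ wherever it is not intended to hold. Note that $\prec$ is irreflexive on relevant variables: a relevant $y$ with $y\prec y$ would belong to $X_\kappa$ for a relevant $\kappa$, which could not be proper.

\smallskip\noindent\emph{The model.}
For each relevant $\kappa$ choose a finite model $\M_\kappa$ that forces $\Sy(\B_\kappa)$ everywhere and refutes $g$ somewhere, with the constants renamed by $\kappa$. Our model has the following distinct worlds, each equipped with two sets of relevant variables $\Cr(w)\subseteq\Gen(w)$.
\begin{itemize}
\item A world $n_A$ for each $\prec$-antichain $A$ of one or two relevant variables, with $\Gen=\Cr=A$.
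\item A world $r_\kappa$ for each relevant $\kappa$, with $\Gen=X_\kappa$ and $\Cr=\{f\}$.
\item A world $t_{\kappa,u}$ for each relevant $\kappa$ and each vertex $u$, with $\Gen=\Cr=\{u,u^*\}\cup Y_\kappa$.
\item The worlds $w$ of each $\M_\kappa$. Here $\Gen(w)$ consists of $o_1,o_2,o_3$ and the members of $C\cup Y_\kappa$ refuted at $w$ in $\M_\kappa$. The set $\Cr(w)$ consists of those members of $\Gen(w)$ which lie in no $\Gen(w')$ with $w'>w$ in $\M_\kappa$.
\end{itemize}
Let $F(w)$ be the downward closure of $\Gen(w)$ under $\preceq$, and let $F'(w)=F(w)\setminus\Cr(w)$. By properness, the members of $\Cr(w)$ are maximal in $F(w)$. So $F'(w)$ is downward closed and contains all non-maximal members of $F(w)$. Draw arrows:
\begin{enumerate}
\item from $w$ to $w'$ when $w<w'$ in some $\M_\kappa$, and from $r_\kappa$ to all worlds of $\M_\kappa$ and to all $t_{\kappa,u}$;
\item from $w$ to $r_\kappa$ when some member of $F(w)$ calls $\kappa$;
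\item from $w$ to $n_A$ when $A\subseteq F'(w)$, \emph{except} when $w=r_\kappa$ and $A$ is the image under $\kappa$ of an edge of $G$ or of a pair $\{u,u^*\}$.
\end{enumerate}
For each arrow from $w$ to $w'$ we have $\Gen(w')\subseteq F'(w)$, and so $F(w')\subseteq F'(w)$. On a cycle of arrows all sets $\Cr(w)$ would be empty. The cycle would then lie inside one $\M_\kappa$, which is impossible. Hence the arrows generate a partial order.

Let $w$ force exactly the variables outside $F(w)$. This is a Kripke model. Each $y\in F'(w)$ is refuted at $n_{\{y\}}>w$, so $w$ is critical exactly for the members of $\Cr(w)$. The world $n_{\{q_0\}}$ refutes $q_0$. We have to show that $\Delta$ is forced everywhere.

\smallskip\noindent\emph{The world $r_\kappa$ forces $\Key$, and it forces $\Theta_R(\vec e)$ for all $R(\vec e)\in\B_\kappa$.}
The variables in $V$ are maximal in $F(r_\kappa)$. Hence $F(w)\cap V=\Gen(w)\cap V$ for all $w\geq r_\kappa$. Above $r_\kappa$, therefore, an arrow of type (2) leads to a world forcing all of $V$, and so does an arrow leaving a world with $\Gen=\Cr$. It follows that a world strictly above $r_\kappa$ which refutes a member of $V$ is one of these: a world of $\M_\kappa$, some $t_{\kappa,u}$, or some $n_A$ reached by one arrow from $r_\kappa$ or from $\M_\kappa$. The worlds of $\M_\kappa$ force all spare variables. Thus:
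\begin{itemize}
\item[($\alpha$)] A world above $r_\kappa$ that is critical for a spare variable is some $t_{\kappa,u}$, or some $n_A$ reached by one arrow from $r_\kappa$.
\item[($\beta$)] The worlds strictly above $r_\kappa$ that refute all of $o_1,o_2,o_3$ are exactly those of $\M_\kappa$.
\end{itemize}

By ($\alpha$) and the exception in (3), no world above $r_\kappa$ is critical for both ends of an edge. For $u\neq v$, the world $n_{\{v\}}$ forces $f$ and $u$ and refutes $v$. So $r_\kappa$ forces $\Key$. It forces (ii) because of the worlds $t_{\kappa,u}$. Again by ($\alpha$) and (3), a world above $r_\kappa$ critical for $u$ and $u^*$ is of the form $t_{\kappa,u'}$, and so it is critical for all of $Y_\kappa$. This gives (iii), by (M3).

For (i), observe that by ($\beta$) a path of arrows that leaves $\M_\kappa$ never returns to it. So $\M_\kappa$ keeps its original order. Call a world \emph{outer} if it is strictly above $r_\kappa$ and not in $\M_\kappa$. The outer worlds form an upward closed set. Let $p\in C\cup Y_\kappa$. By (M4) and ($\beta$), the formula $p^\circ$ holds at all outer worlds, and it holds at a world of $\M_\kappa$ exactly when $p$ holds there in the original model. By induction, the same is true of $\alpha^\circ$ and $\alpha$, for every formula $\alpha$ over $C\cup Y_\kappa$.

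So, for $\alpha\in\Sy(\B_\kappa)$, the formula $\alpha^\circ$ holds strictly above $r_\kappa$. By Lemma~\ref{lem:critical}(1) it also holds at $r_\kappa$, which is not critical for its target. Finally, $r_\kappa$ is $f$-critical and refutes $g^\circ$, so it forces $g^\circ\to f$.

\smallskip\noindent\emph{Instances of $\chi$.}
Let $p$ call $\kappa$, and let $w$ be $p$-critical. Then $p$ and $\kappa$ are relevant. The worlds $r_\kappa$ and $n_{\{f\}}$ are strictly above $w$, so they force $p$, and both refute $f$. The first forces $\Key$, and the second forces $V$ by properness. Now apply (M2).

\smallskip\noindent\emph{Instances of $\varphi_R$.}
Let $\varphi_R(\lambda,\vec e)\in\Delta$, where the key $\lambda$ need not be relevant or proper. Let $w$ be a $\lambda(f)$-critical world that forces the instance of $\Key$ under $\lambda$. For distinct vertices $u,v$, some world strictly above $w$ forces $\lambda(u)$ and refutes $\lambda(v)$. So $\lambda$ is injective on $V$, and $\lambda(V)$ is an antichain contained in $F'(w)$.

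Let $\{u,v\}$ be an edge of $G$, and let $A=\{\lambda(u),\lambda(v)\}$. No world above $w$ is critical for both members of $A$, so the arrow from $w$ to $n_A$ is missing. Hence $w=r_\kappa$ for a relevant $\kappa$, and $A$ is one of the exceptions in (3). It is not the image of a pair $\{v',v'^*\}$, because of the world $t_{\kappa,v'}$. So it is the image of an edge under $\kappa$.

As $G$ has no isolated vertices, $\kappa^{-1}\lambda$ is defined on all of $V$. It is an injection of $V$ into itself which maps edges to edges. Since $G$ is finite, it is an automorphism, hence the identity. Also $\lambda(f)\in\Cr(r_\kappa)=\{\kappa(f)\}$. Therefore $\lambda=\kappa$, and we have already seen that $r_\kappa$ forces $\Theta_R(\vec e)$. Now apply (M1).
\end{proof}

\begin{proposition}\label{prop:scheme}
From every system $\Sy$ one can compute a single scheme $\varphi$ such that:
\begin{enumerate}
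\item $\Acc(\Sy)\leq\Prov(\varphi)$;
\item a polynomial-time algorithm, given an input $(\Delta,q_0)$ of $\Prov(\varphi)$, either correctly reports that $\Delta\vdash q_0$, or returns a list of structures such that $\Delta\vdash q_0$ if and only if $\Sy$ accepts one of them.
\end{enumerate}
If the formulas of $\Sy$ have order at most three, then $\varphi$ has order at most nine.
\end{proposition}
\begin{proof}
Rename the variables of the schemes in $\Gamma$ so that all of them have the same target $p$ and no two share another variable. Put $\varphi=(\Gamma\to p)\to p$. Clearly $\Gamma\vdash\varphi$. Conversely, the arguments of any member of $\Gamma$ entail $\Gamma\to p$, so $\varphi$ entails every member of $\Gamma$. Thus each instance of $\varphi$ is equivalent to a set consisting of one instance of each member of $\Gamma$.

For (2), replace the instances of $\varphi$ by these sets. Report derivability if some relevant key is not proper, and otherwise list the structures $\B_\kappa$ for relevant $\kappa$. This is correct by Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}.

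For (1), let $\B$ be given. Take injective keys $\kappa,\kappa_0$ and a variable $q_0$, all made of distinct fresh variables. An instance of $\varphi_R$ in which all variables are identified is provable, because $\Key$ then entails $f$. So for each fact $R(\vec e)\in\B$ there is an instance of $\varphi$ equivalent to
$$\{\varphi_R(\kappa,\vec e),\ \chi(\kappa_0,\kappa(f))\},$$
and there is also an instance equivalent to $\chi(\kappa,q_0)$. Let $\Delta$ consist of all these. In the equivalent set of instances of $\Gamma$ both keys are proper, $\B_\kappa=\B$, and $\B_{\kappa_0}$ is empty. By the two lemmas, $\Delta\vdash q_0$ if and only if $\Sy$ accepts~$\B$.

The translation $\alpha\mapsto\alpha^\circ$ raises the order by at most two. If $\Sy$ has order at most three, then $\Theta_R$ has order at most five, $\Gamma$ at most seven, and $\varphi$ at most nine.
\end{proof}

\section{Between P and \pspace}\label{sec:between}

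\subsection{A scheme for every problem}

For playable $W$, let $\varphi_W$ be the scheme obtained from Propositions~\ref{prop:system} and~\ref{prop:scheme}. The problems $\Prov(\varphi_W)$ and $\Yes(W)$ are equivalent under polynomial-time Turing reductions. Moreover, $\Yes(W)$ is nontrivial, and one can guess an item of the list in Proposition~\ref{prop:scheme}(2) with $O(\log n)$ bits. So Lemma~\ref{lem:yes} gives, for nonempty $W$,
$$W\ \leq\ \Yes(W)\ \leq\ \Prov(\varphi_W)\ \leg\ \Yes(W)\ \leg\ W.$$
Applying Lemma~\ref{lem:game} with $T=\mathbb N$, we obtain our main result.

\begin{theorem}\label{thm:main}
For every nontrivial $L\in\pspace$ there is an implicational formula $\varphi$ of order at most nine such that $L\leq\Prov(\varphi)\leg L$.
\end{theorem}

\subsection{The polynomial hierarchy}

\begin{theorem}\label{thm:ph}
For every $k\geq1$, each of the classes $\Sigma^p_k$ and $\Pi^p_k$ has a complete problem of the form $\Prov(\varphi)$, with respect to polynomial-time many-one reductions.
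\end{theorem}
\begin{proof}
The class $\Sigma^p_k$ is closed under $\leg$, so Theorem~\ref{thm:main} applies. The class $\Pi^p_k$ is closed under disjunctions of polynomial length. By Proposition~\ref{prop:scheme}, it is enough to find a system whose acceptance problem is $\Pi^p_k$-complete.

Consider a program with a state $\mathit{init}$, marks $N_0,N_1$, and a new initial state $\mathit{start}$ with the rules
$$*(e):\ \mathit{start}\Leftarrow(N_0(e)\go\mathit{start}),\ (N_1(e)\go\mathit{start});\qquad *(e):\ \mathit{start}\Leftarrow(\varnothing\go\mathit{init}).$$
For a Boolean valuation $\tau$ of the data elements, let $S_\tau$ be the set of all registers $N_{\tau(e)}(e)$. On a structure with at least one data element, the program accepts if and only if $\cf{\mathit{init},S_\tau}$ is accepting for all $\tau$. In one direction, branch on every data element. In the other, follow the branch that agrees with $\tau$ and use monotonicity.

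For $\Pi^p_1$, represent 3-CNF formulas as structures with four ternary relations, one for each number of negated literals in a clause. Let $\mathit{init}$ test whether the marks falsify some clause. This static program accepts exactly the unsatisfiable formulas, and Lemma~\ref{lem:compile} turns it into a system.

For $\Pi^p_{k+1}$ with $k\geq1$, choose $L\in\Sigma^p_k$ such that the set of words $w$ with $wv\in L$ for all $v\in\{0,1\}^{|w|}$ is $\Pi^p_{k+1}$-complete. Take $W$ from Lemma~\ref{lem:game}. Extend the signature by binary symbols $\rel{If}_0,\rel{If}_1$ with data positions. Add the two rules above to $\Pi_2$, and replace the atom $\rel{One}(y)$ with
$$\rel{One}(y)\vee\exists e\,(\rel{If}_0(y,e)\wedge N_0(e))\vee\exists e\,(\rel{If}_1(y,e)\wedge N_1(e)).$$
Let $\B^\tau$ be $\B$ with $\rel{One}(y)$ added whenever $\rel{If}_{\tau(e)}(y,e)$ holds for some $e$. The resulting system accepts $\B$ if and only if $\B^\tau\in\Yes(W)$ for all $\tau$. Since $\Yes(W)\in\Sigma^p_k$, this problem is in $\Pi^p_{k+1}$.

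For hardness, fix $w$ and apply the reduction of Lemma~\ref{lem:game}(2) to $wv$. Each letter of the resulting word $u$ is a constant, a bit of $v$, or the negation of such a bit. In $\B_u$, keep the facts $\rel{One}$ for the constant letters. Describe the other letters by facts $\rel{If}_0$ and $\rel{If}_1$, with one new element for each bit of~$v$.
\end{proof}

\subsection{No dichotomy and no criterion}

The next proof is a delayed diagonalization, as in~\cite{Ladner,BG}.

\begin{theorem}\label{thm:ladner}
Let $L\in\pspace\setminus\mathrm P$, and let $A_1,\dots,A_r$, with $r\geq1$, be decidable problems outside~$\mathrm P$. There is a scheme $\varphi$ such that $\Prov(\varphi)\notin\mathrm P$, $\Prov(\varphi)\leg L$, and no $A_i$ has a polynomial-time Turing reduction to $\Prov(\varphi)$.
\end{theorem}
\begin{proof}
Take $W$ from Lemma~\ref{lem:game}. By Lemmas~\ref{lem:game} and~\ref{lem:yes}, we have $\Yes(W_T)\in\mathrm P$ for finite $T$, and $L\leq\Yes(W_T)$ for cofinite $T$. Whether a structure with $N$ elements belongs to $\Yes(W_T)$ can be computed from $T\cap\{0,\dots,N\}$.

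List requirements effectively as follows. The even-numbered ones say, for each clocked polynomial-time machine, that it does not decide $\Yes(W_T)$. The odd-numbered ones say, for each clocked polynomial-time oracle machine and each $i$, that with the oracle $\Yes(W_T)$ it does not decide $A_i$.

We define a function $\ell$ together with the set $T=\{t\mid\ell(t)\text{ is even}\}$. Let $\ell(0)=0$. Given $\ell(0),\dots,\ell(t)$, run for $t$ steps an exhaustive search for an input witnessing requirement number $\ell(t)$. Give up if the search needs to know $T$ beyond $t$. Put $\ell(t+1)=\ell(t)+1$ if a witness is found, and $\ell(t+1)=\ell(t)$ otherwise. The set $T$ is easy.

If $\ell$ were eventually constant, the corresponding requirement would have no witness. For an even value, $T$ would be cofinite and $\Yes(W_T)\in\mathrm P$, whence $L\in\mathrm P$. For an odd value, $T$ would be finite, and some $A_i$ would be in P. So all requirements are met. In particular $W_T$ is nonempty, and $\varphi=\varphi_{W_T}$ is as required.
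\end{proof}

\begin{corollary}
If $\mathrm P\neq\pspace$, then the problems $\Prov(\varphi)$ have infinitely many polynomial-time Turing degrees. If $\mathrm P\neq\mathrm{NP}$, then one of them is in $\mathrm{NP}\setminus\mathrm P$ and is not NP-complete.
\end{corollary}
\begin{proof}
For the first claim, let $L=A_1$ be \pspace-complete. Apply Theorem~\ref{thm:ladner} repeatedly, each time adding the problem just obtained to the list of the $A_i$. For the second claim, let $L=A_1$ be SAT.
\end{proof}

\begin{theorem}\label{thm:undec}
From a Turing machine $M$ one can compute a scheme $\varphi$ such that $\Prov(\varphi)$ is \pspace-complete if $M$ halts on the empty input, and is in $\mathrm P$ otherwise. Hence, if $\mathrm P\neq\pspace$, it is undecidable whether $\Prov(\varphi)\in\mathrm P$ for a given $\varphi$.
\end{theorem}
\begin{proof}
Fix $W$ from Lemma~\ref{lem:game} for a \pspace-complete $L$. Let $T$ be the set of all $t$ such that $M$ halts within $t$ steps. A polynomial-time algorithm for $T$, with its time bound, is computable from $M$. All the constructions leading from this algorithm to $\varphi_{W_T}$ are effective. If $M$ halts, then $T$ is cofinite and $L\leq\Prov(\varphi_{W_T})$. Otherwise $W_T$ is empty, and $\Prov(\varphi_{W_T})\in\mathrm P$ by Lemma~\ref{lem:yes} and Proposition~\ref{prop:scheme}(2).
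\end{proof}

\subsection{One Horn clause instead of a guess}

The $O(\log^2n)$ bits in Theorem~\ref{thm:main} are spent on finding the set $D$. If constants are allowed, a single Horn clause can name this set, and the equivalence becomes exact.

\begin{theorem}\label{thm:exact}
For every nontrivial $L\in\pspace$ there is a system $\Sy$, with goal $g$ and another constant $z$, such that $L$ is polynomial-time many-one equivalent to the following problem: given a structure $\B$ and variables $h_1,\dots,h_l$ other than constants, decide whether
$$\Sy(\B),\ h_1\to\dots\to h_l\to z\ \vdash\ g.$$
\end{theorem}
\begin{proof}
Take $W$ from Lemma~\ref{lem:game}. We keep $\Pi_1$ and modify $\Pi_2$. Let $D$ be the set of those $h_i$ which are not control elements. Allow the sets $M_0$ in rules of $\Pi_2$ to contain tests $P(z)$, which succeed when $P(h)\in S$ for all $h\in D$. Translate such a test as $a_P\to z$. Add to $\Sy_R$ the formulas $r_2\to a_P\to s$, for all marks $P$ and all variables $s$ at control positions.

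Lemma~\ref{lem:compile} remains true in the presence of the Horn clause. Indeed, a successful test is derivable from the registers, the added formulas and the clause. In the countermodel, count all members of $D$ among the data elements, and let $z$ be forced exactly where all the $h_i$ are. Then the clause and the added formulas hold, and a world $S$ of $\M_2$ forces $a_P\to z$ exactly when the test succeeds.

Implement $\pi=\rel{All}\,x\,\psi$ by a new mark $Z$ and the rules
$$*(e):\ [\pi]\Leftarrow(X(e)\go[\psi]),\ (Z(e)\go[\pi]);\qquad *(e):\ [\pi]\Leftarrow Z(z).$$
In a nonempty structure, $\pi$ is true exactly when every member of $D$ is a data element of $\B$ satisfying $\psi$. Put
\begin{align*}
\rel{Mem}(x)&=\rel{All}\,h\,\bigl(h=x\vee\rel{Less}(h,x)\vee\rel{Less}(x,h)\bigr),\\
\rel{Out}&=\exists x\,\rel{All}\,h\,\bigl(\rel{Less}(h,x)\vee\rel{Less}(x,h)\bigr).
\end{align*}
Replace the three $\rel{Pick}$-rules of Proposition~\ref{prop:system} with $\mathit{init}\Leftarrow\rel{Out}$ and $\mathit{init}\Leftarrow(\varnothing\go\mathit{main})$, both prefixed by $*(e)$.

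A defective structure is accepted and the empty one is rejected. Any other structure is accepted if $\rel{Out}$ holds, and rejected if both $\rel{Out}$ and $\rel{Ord}$ fail. In the remaining case $\rel{Out}$ fails and $\rel{Ord}$ holds. Then $D$ is a nonempty ordered set of data elements, and its members satisfy $\rel{Mem}$. No other element does, since it would witness $\rel{Out}$. By Lemma~\ref{lem:play}, the input is accepted if and only if $D$ is complete and $u(D)\in W$. Everything except this last question is decided in polynomial time, so the problem reduces to $W$, and hence to $L$.

Conversely, $L\leq W$. A word $u$ of length $2^t$ is sent to the structure $\B_u$ and the list $d_0,\dots,d_{t-1}$, for which $\rel{Out}$ fails.
\end{proof}

\section{Conclusions and further research}\label{sec:concl}

Classically, a finite set of schemes gives one of two complexities. In IIPC a single scheme can match any nontrivial problem in \pspace, up to $O(\log^2n)$ guessed bits. Unless $\mathrm P=\pspace$, the fragments found in~\cite{SUZ} cannot be extended to a finite list of complexities covering all schemes, and no algorithm recognizes the tractable schemes.

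Two questions are left open. We do not know whether the guess can be removed from Theorem~\ref{thm:main} without the constants and the long clause of Theorem~\ref{thm:exact}. We also made no effort to lower the order of our schemes. Formulas of order three, which by~\cite{SUZ} play the part of CNF, correspond to schemes of order two. Our results do not exclude a classification in the style of Schaefer for constant-free schemes of that order.

\end{document}
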